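\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\pf{\medbreak\noindent{\bf Proof:}\enspace}
\def\la{\langle}
\def\ra{\rangle}
\def\R{{\bf R}}

\title{On the undecidability of Brockett's stabilization problem for a rank one feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that one diagonal entry of a real matrix $A$ may be varied freely in time. In this case Brockett's stabilization problem asks when the variation can be chosen to make $\dot x=A(t)x$ asymptotically stable. Explicit answers are known in low dimensions. We prove that no algorithm can decide the question in general, even for rational matrices of a fixed size. The same construction shows that controllability of single-input right-invariant systems on $SL(n,\R)$ is undecidable. The proof uses invariant cones in exterior powers, and it encodes Hilbert's tenth problem in the signs of a scalar recursion.
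\end{abstract}

\bigskip
\noindent{\bf Key words:} time-varying output feedback; rank one difference; invariant cone; controllability on Lie groups; undecidability.

\bigskip
\noindent{\bf AMS Subject Classification:} 93D15, 93B05, 15B48, 03D35

\section{Introduction and statement of results}

This paper shows that there is no effective test for stabilization by time-varying output feedback. Brockett \cite{Br} asked for which constant matrices $(A,B,C)$ there is a gain $K(t)$ that makes $\dot x=(A+BK(t)C)x$ asymptotically stable. We will need only one input and one output. Let $e_0$ be the first basis vector of $\R^n$, put $E=e_0e_0^{\rm T}$, and consider
\begin{equation}\label{sys}
\dot\Phi=(A+\kappa(t)E)\,\Phi,\qquad \Phi(0)=I,
\end{equation}
where the gain $\kappa$ is real and locally integrable.

Any two of the matrices $A+\kappa E$ have a rank one difference. For a stable pair of this kind, Shorten and Narendra \cite{SN} found an eigenvalue test for a common quadratic Lyapunov function, and King and Nathanson \cite{KN} derived that test from the geometry of convex cones. One might hope that cones also yield a test for the existence of a stabilizing gain. The following theorem rules this out. By a {\it root} of a polynomial we always mean a zero whose coordinates are non-negative integers. Matrices act on the exterior powers $\wedge^k\R^n$ in the usual way.

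\begin{thm}\label{main}
There is an algorithm which takes an integer polynomial $D$ in $\nu$ variables and returns a rational $n\times n$ matrix $A$, with $n\ge4$ bounded in terms of $\nu$ and $\deg D$, such that the following hold for (\ref{sys}).
\begin{itemize}
\item[(i)] If $D$ has no root, there are a decomposable $\chi_0\in\wedge^2\R^n$ and a linear functional $\lambda$ with $\lambda(\Phi(T)\chi_0)\ge e^{2T}$ for every gain and every $T\ge0$. In particular $\|\Phi(T)\|\ge c\,e^T$ for a constant $c>0$.
\item[(ii)] If $D$ has a root, then every real matrix with positive determinant equals $\Phi(T)$ for some $T$ and some piecewise constant gain.
\end{itemize}
\end{thm}

A system $\dot\Phi=(A+\kappa B)\Phi$ on a matrix group is called {\it controllable} if every element of the group can be reached from $I$.

\begin{cor}\label{cor}
Each of the following problems is undecidable for rational data in some fixed dimension $n$:
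\begin{itemize}
\item[(a)] Brockett's problem with one input and one output;
\item[(b)] controllability of $\dot\Phi=(A+\kappa B)\Phi$ on $SL(n,\R)$, with one unconstrained input.
\end{itemize}
Brockett's problem is equivalent to the halting problem.
\end{cor}

Earlier work on Brockett's problem gives sufficient conditions, which are also necessary for various systems of order two or three. See Leonov \cite{Le}, Moreau and Aeyels \cite{MA}, and also \cite{AAW,Bo,Sun}. With a constant gain the problem is decidable \cite{ABJ}, although it has recently been shown to be NP-hard \cite{ACNT,Lo}. For problem (b), sufficient conditions go back to Jurdjevic and Kupka \cite{JK}, and Sontag \cite{So} proved that controllability is NP-hard for a class of bilinear systems. The closest undecidability results concern stability under {\it all} switching signals, in discrete time \cite{BT} and recently in continuous time \cite{Und}. We do not use them. In (\ref{sys}) there is a single rank one control direction, and there is no amplitude constraint or clock with which to enforce a computation.

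The link between (\ref{sys}) and convex cones is the next proposition. A cone is {\it proper} if it is closed and convex, contains no line, and has non-empty interior. Let ${\cal S}$ be the semigroup generated by the matrices $e^{t(A+\kappa E)}$ with $t\ge0$ and $\kappa\in\R$.

\begin{prop}\label{cones}
Suppose that $A$ and $E$ generate the Lie algebra $gl(n,\R)$. If ${\cal S}$ preserves no proper cone in $\wedge^k\R^n$ for any $1\le k\le n-1$, then ${\cal S}$ contains every matrix with positive determinant.
\end{prop}

This is essentially known. It comes from the semigroup theory of San Martin and Tonelli \cite{ST}, and the version for $SL(n,\R)$ is in \cite{CCSV}. Bochi and Morris \cite{BM} use exterior powers in a related way to study the lower spectral radius. We include a proof of the form that we need.

Our matrix $A$ will have no invariant cone for $k\ne2$. For $k=2$ the existence of a cone will depend on a scalar recursion. Given a function $H$ and times $t_0\le t_1\le\cdots$, define
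\begin{equation}\label{rec}
F_0=1,\qquad F_i=\sum_{j<i}(-1)^{i-1-j}H(t_i-t_j)\,F_j .
\end{equation}
Most of our work goes into the following statement about (\ref{rec}). Throughout the paper $\sigma=\pi/32$.

\begin{thm}\label{kernel}
From $D$ one can compute a function $H=H_0+H_1$, where $H_0(t)$ and $e^tH_1(t)$ are real trigonometric polynomials with rational coefficients and with degrees bounded in terms of $\nu$ and $\deg D$, such that:
\begin{itemize}
\item[(a)] $0<H(\sigma)<-H_1(\sigma)$;
\item[(b)] if $D$ has no root, then $F_i\ge2F_{i-1}$ for all $i\ge1$ and all choices of times;
\item[(c)] if $D$ has a root, there are times $t_0<\dots<t_m$ for which $F_m<0$ and $H_1(t_i-t_j)=0$ for all $j<i$.
\end{itemize}
\end{thm}

Corollary \ref{cor} follows quickly from Theorem \ref{main}. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, the halting problem reduces to the existence of a root for polynomials with fixed $\nu$ and bounded degree. In case (i) no gain stabilizes. In case (ii) some gain gives $\Phi(T)=I/2$, and its periodic extension stabilizes exponentially. This proves (a), and it shows that the result is the same for periodic gains or for exponential stability.

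For (b), replace $A$ and $E$ by their traceless parts, which multiplies $\Phi$ by a positive scalar. In case (ii) all of $SL(n,\R)$ is reached. In case (i) the elements sending $\chi_0$ to $-\chi_0$ are not reached. Only finitely many dimensions occur, so each problem is undecidable in one of them.

Finally, any triple $(A,B,C)$ is stabilizable exactly when $\|\Phi(T)\|<1$ for some step function gain with rational data, because $\Phi(T)$ depends continuously on the gain in $L^1$. Such a gain can be found by search if it exists. Hence Brockett's problem also reduces to the halting problem.

In section 2 we deduce Theorem \ref{main} from Proposition \ref{cones} and Theorem \ref{kernel}. Section 3 contains the construction of $H$. Appendix A proves Proposition \ref{cones}, and Appendix B proves an estimate used in section 3. We make no attempt to keep $n$ small.

\section{Reduction to a scalar recursion}

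Let $H$ be given by Theorem \ref{kernel}. Choose an integer $\zeta\ge2$ with
\[
\zeta\ge\sup_{t\ge0}|H'(t)|,\qquad e^{\zeta\sigma}>H(\sigma),
\]
and put $h(t)=H(t)-e^{\zeta t}$. Take a minimal rational realization $h(t)=p(e^{tQ}q)$ on a space
\[
Z=\R u\oplus Z_+,\qquad Z_+=Z_0\oplus Z_1,
\]
where $Q$ is block diagonal and the three blocks realize $-e^{\zeta t}$, $H_0$ and $H_1$. We normalize so that $Qu=\zeta u$, $p(u)=1$ and $q=q_+-u$ with $q_+\in Z_+$. The eigenvalues of $Q$ are simple. They lie in $i{\bf Z}$ on $Z_0$ and in $-1+i{\bf Z}$ on $Z_1$. Both spaces are nonzero by property (a). On $\R^n=\R e_0\oplus Z$ define
\[
A=\begin{pmatrix}0&p\\ q&Q\end{pmatrix}.
\]

Write an element of $\wedge^k\R^n$ as $e_0\wedge\psi+\chi$, with $\psi\in\wedge^{k-1}Z$ and $\chi\in\wedge^kZ$. Then (\ref{sys}) induces the equations
\begin{equation}\label{wedge}
\dot\psi=(\kappa+Q^{[k-1]})\psi+\iota_p\chi,\qquad
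\dot\chi=Q^{[k]}\chi+q\wedge\psi .
\end{equation}
Here $Q^{[j]}$ generates the action of $e^{tQ}$ on $\wedge^jZ$, and $\iota_p$ is contraction with $p$, so that $\iota_p(z\wedge z')=p(z)z'-p(z')z$.

\subsection{The case where $D$ has no root}

Define $J\phi=p(\phi)q_+-\phi$ on $Z_+$. Starting from $\phi_0=q_+$, put $\phi_i=Je^{(t_i-t_{i-1})Q}\phi_{i-1}$. Induction gives
\begin{equation}\label{phi}
\phi_m=\sum_{j\le m}(-1)^{m-j}F_j\,e^{(t_m-t_j)Q}q_+,\qquad
F_{m+1}=p(e^{(t_{m+1}-t_m)Q}\phi_m).
\end{equation}
By property (b), the function $f(t)=p(e^{tQ}\phi_m)$ satisfies $f\ge2F_m\ge\sum_{j\le m}F_j$ for $t\ge0$. Hence $|f'|\le\zeta f$.

Let ${\cal C}$ be the closed convex cone generated by all the vectors $e^{tQ}\phi_m$ with $t\ge0$, over all $m$ and all choices of times. It contains $q_+$, it is invariant under $J$ and $e^{tQ}$ for $t\ge0$, and
\begin{equation}\label{lip}
0\le p(e^{tQ}\phi)\le e^{\zeta t}p(\phi)\qquad(\phi\in{\cal C},\ t\ge0).
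\end{equation}
Let ${\cal N}=\{\phi-p(\phi)u:\phi\in{\cal C}\}$. This is the set of vectors in $\ker p$ whose $Z_+$ component lies in ${\cal C}$. We claim that
\begin{equation}\label{return}
\iota_p\,e^{tQ}(q\wedge e^{sQ}\psi)\in{\cal N}\qquad(\psi\in{\cal N},\ s,t\ge0).
\end{equation}
The left side lies in $\ker p$. If $\psi=\phi-p(\phi)u$ and $\phi'=e^{sQ}\phi$, its $Z_+$ component is $e^{tQ}(h(t)\phi'+\beta q_+)$, where by (\ref{lip})
\[
\beta=e^{\zeta(s+t)}p(\phi)-p(e^{tQ}\phi')\ \ge\ e^{\zeta t}p(\phi')-p(e^{tQ}\phi')\ \ge\ 0 .
\]
This proves the claim when $h(t)\ge0$. When $h(t)<0$ we use
\[
0\le p(e^{tQ}J\phi')=H(t)p(\phi')-p(e^{tQ}\phi'),
\]
which gives $\beta\ge|h(t)|\,p(\phi')$. Then
\[
h(t)\phi'+\beta q_+=|h(t)|\,J\phi'+\big(\beta-|h(t)|\,p(\phi')\big)q_+\in{\cal C},
\]
and (\ref{return}) follows.

Let ${\cal K}_1\subset Z$ be the closed convex cone generated by the sets $e^{sQ}{\cal N}$, $s\ge0$. Let ${\cal K}_2\subset\wedge^2Z$ be the one generated by the sets $e^{tQ}(q\wedge{\cal K}_1)$, $t\ge0$. Then $q\wedge{\cal K}_1\subset{\cal K}_2$ and $\iota_p{\cal K}_2\subset{\cal N}\subset{\cal K}_1$. The element $\chi_0=u\wedge q_+$ belongs to ${\cal K}_2$, since $H(0)\ge2$ and
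\[
q\wedge(q_+-H(0)u)=(H(0)-1)\,\chi_0 .
\]

Now solve (\ref{wedge}) with $k=2$ and initial value $(0,\chi_0)$, by iterating the variation of constants formula. The gain enters only through positive factors $\exp\int\kappa$, so every iterate lies in ${\cal K}_1\times{\cal K}_2$. Therefore $\chi(T)-e^{TQ}\chi_0\in{\cal K}_2$. Let $\lambda(e_0\wedge\psi+\chi)$ be minus the $u$ coordinate of $\iota_p\chi$. It is non-negative on ${\cal K}_2$, because $\iota_p{\cal K}_2\subset{\cal N}$. We conclude that
\[
\lambda(\Phi(T)\chi_0)\ge\lambda(e^{TQ}\chi_0)=e^{\zeta T}H(T)\ge e^{2T}.
\]
This is part (i) of Theorem \ref{main}.

\subsection{The case where $D$ has a root}

The brackets $[E,A]$ and $[E,[E,A]]$ show that the Lie algebra generated by $A$ and $E$ contains $e_0p$, $qe_0^{\rm T}$ and $Q$. So it contains all $e_0pQ^j$ and $Q^jqe_0^{\rm T}$. By minimality these span both off-diagonal blocks, and the algebra is $gl(n,\R)$. In view of Proposition \ref{cones}, we assume that ${\cal S}$ preserves a proper cone in $\wedge^k\R^n$ with $1\le k\le n-1$, and derive a contradiction.

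The matrices $e^{sE}$, $s\in\R$, are limits of elements of ${\cal S}$. Letting $s\to\pm\infty$ and rescaling, we see that the cone is invariant under the projections onto the $\psi$ and $\chi$ components. It therefore splits into proper cones in $\wedge^{k-1}Z$ and $\wedge^kZ$, and each block of $e^{tA}$ respects these cones. Differentiating the off-diagonal blocks at $t=0$ shows that $q\wedge$ and $\iota_p$ map one cone into the other. Taking the $m$th powers of the diagonal blocks of $e^{tA/m}$, with $m\to\infty$, shows that $e^{tQ}$ preserves both cones for $t\ge0$.

For $j=k-1,k$, let $P_j$ be the spectral projection of $Q^{[j]}$ for its eigenvalues of largest real part. Its range is spanned by the products whose factors are taken first from $\R u$, then from $Z_0$, and from $Z_1$ only when $Z_0$ is exhausted. All eigenvalues have integer imaginary parts, so $P_j$ is a limit of positive multiples of $e^{2\pi mQ}$. It follows that $e^{tQ}P_j$ preserves the cone for every real $t$. We will use the Perron--Frobenius theorem \cite{BP}: if a linear map preserves a proper cone, then its spectral radius is an eigenvalue.

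Suppose first that $k\ne2$. Put $p'=p\circ e^{\sigma Q}$ and $P=P_{k-1}$. The operator
\[
Pe^{-\sigma Q}\,\iota_p\,e^{\sigma Q}(q\wedge)\,P=P\big(h(\sigma)-q\wedge\iota_{p'}\big)P
\]
preserves the cone in $\wedge^{k-1}Z$. Here $q\wedge\iota_{p'}$ is the derivation induced by the rank one map $qp'$, and only the three diagonal blocks of $qp'$ survive compression by $P$. These blocks have rank one and nonzero traces $-e^{\zeta\sigma}$, $H_0(\sigma)$ and $H_1(\sigma)$. On the $i$th exterior power of a $d$-dimensional block, the derivation has the trace as an eigenvalue if $i\ge1$, has the eigenvalue zero if $i<d$, and has no others. So the nonzero eigenvalues of our operator are
\[
\begin{array}{ll}
h(\sigma)&\mbox{if } k=1,\\
H_1(\sigma)\mbox{ and possibly }H(\sigma)\quad&\mbox{if } 3\le k\le\dim Z_0+2,\\
H_1(\sigma)&\mbox{if } \dim Z_0+2<k\le n-1.
\end{array}
\]
By the choice of $\zeta$ and property (a), the spectral radius is not an eigenvalue in any of these cases. This is a contradiction.

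Now let $k=2$. Identify the range $u\wedge Z_0$ of $P_2$ with $Z_0$, and let $p_0,q_0$ be the corresponding components of $p,q$. The image of the cone under $P_2$ is a proper cone in $Z_0$. It is preserved by $e^{tQ}$ and by the two operators
\[
P_2(q\wedge)\,\iota_pP_2=q_0p_0-I=:J_0,\qquad P_2(q\wedge)P_1\,\iota_pP_2=q_0p_0 .
\]
For the times in property (c), consider
\[
q_0p_0\,e^{(t_m-t_{m-1})Q}J_0\cdots J_0\,e^{(t_1-t_0)Q}.
\]
This operator preserves the cone and has rank one. As in (\ref{phi}), its trace is the $m$th term of the recursion (\ref{rec}) for $H_0$, which equals $F_m<0$. This contradiction proves part (ii) of Theorem \ref{main}.

\section{Proof of Theorem \ref{kernel}}

We first construct a version of (\ref{rec}) in which the times are replaced by the edges of a path in a finite graph. We then assign an angle to each edge and interpolate. The last step is to show that arbitrary real times cannot produce a negative term unless some path does.

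\subsection{Representation of $D$ using reflections}

Let $Y$ be the space of real polynomials in $\nu$ variables of degree at most $2\deg D$. Let $U_\beta$ act on $Y$ by adding $1$ to the $\beta$th variable. Put $y_*=2D^2-1$, and let $\eta_*\in Y^*$ be evaluation at zero. The $U_\beta$ commute, and
\begin{equation}\label{dioph}
\eta_*(U_1^{m_1}\cdots U_\nu^{m_\nu}y_*)=2D(m_1,\dots,m_\nu)^2-1 .
\end{equation}
This is negative exactly at the roots of $D$. Encodings of Diophantine equations by matrix products are standard; see \cite{BHHKP}.

Let $X=\R^{2\nu+4}\oplus Y\oplus Y^*$, with the following symmetric bilinear form. The first summand has an orthonormal basis $e_\beta,f_\beta$ $(1\le\beta\le\nu+2)$ and is orthogonal to the other two. The spaces $Y$ and $Y^*$ are totally isotropic and are paired by duality. We write $[\xi]=\la\xi,\xi\ra$. For estimates we use the Euclidean norm $\|\cdot\|$ in which the $e_\beta$, the $f_\beta$, the monomials and their duals are orthonormal.

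If $[d]=1$, the map
\[
T_dz=2\la z,d\ra d-z
\]
is a self-adjoint involution, equal to minus a reflection. The {\it transport} along a polygonal path with successive edge vectors $d_1,\dots,d_m$ is $T_{d_m}\cdots T_{d_1}$.

\begin{lemma}\label{loops}
One can construct $\nu+2$ simple closed directed polygons in $X$, called loops, which depend only on $\nu$ and $\deg D$. Each has rational vertices and at least eight edges, and any two share only the vertex $0$. Moreover:
\begin{itemize}
\item[(a)] $[d]=1$ for every edge vector, and $[v-w]>0$ for any two distinct vertices;
\item[(b)] for $\beta\le\nu$, the transport around loop $\beta$ restricts to $U_\beta$ on $Y$;
\item[(c)] the last two loops have edge vectors $\pm e_\beta,\pm f_\beta$ and transport $I$.
\end{itemize}
\end{lemma}

\pf
Begin with a rectangle in the plane of $e_\beta,f_\beta$, with a corner at $0$ and even side lengths, traversed in unit steps. Its transport is $I$, since the steps cancel in pairs.

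Let $e=e_\beta$, and take $\delta\in Y$ and $\delta^*\in Y^*$ with $\la\delta^*,\delta\ra=0$. On the first side, replace two consecutive pairs of steps by the detour
\[
e+\delta,\qquad e+\delta^*,\qquad e-\delta,\qquad e-\delta^* .
\]
Put $s=\la e,z\ra$, $a=\la\delta,z\ra$ and $b=\la\delta^*,z\ra$. The four reflections successively subtract from $z$ these four vectors, multiplied by
\[
2(s+a),\qquad 2(-s-2a+b),\qquad 2(s+a-2b),\qquad 2(-s+b).
\]
So the transport along the detour is $z\mapsto z-4b\delta+4a\delta^*$, a classical Eichler transformation. On $Y$ it is $y\mapsto y-4\la\delta^*,y\ra\delta$. Each $U_\beta$ is unitriangular in the monomial basis, and hence is a product of such maps with rational $\delta,\delta^*$. Inserting the corresponding detours gives (b).

The vertices project to distinct integer points of $\R^{2\nu+4}$. The remaining component of $v-w$ is isotropic unless $v$ and $w$ lie in different detours, and it belongs to a finite set which does not depend on where the detours are placed. Placing them far from each other and from $0$ gives (a). \hfill$\Box$

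\medskip
Let $\Gamma$ be the directed graph formed by the loops. We call loop $\nu+1$ {\it idle} and loop $\nu+2$ {\it marked}. Each edge $\gamma$ carries two vectors $y_\gamma,\eta_\gamma\in X$. They are all zero, except that $\eta_\gamma=\eta_*$ on the first edge of the marked loop and $y_\gamma=y_*$ on its last edge. By (\ref{dioph}), if $D$ has no root then
\begin{equation}\label{noroot}
\la\eta_*,Ty_*\ra\ge0\quad\mbox{for the transport $T$ along every path from $0$ to $0$.}
\end{equation}

\subsection{The recursion along a path}

From now on $r$ is a large integer. Constants, including those in $O(\cdot)$, do not depend on $r$, on the paths or times, or on the indices. They are all bounds on explicit vectors and trigonometric polynomials, so they can be computed from $D$ without knowing whether $D$ has a root. The same is therefore true of every threshold for $r$.

Consider the functions on $X$ of the form
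\[
x(\xi)=a[\xi-v]+2\la z,\xi-v\ra+\ell .
\]
They form a vector space which does not depend on the base point $v$. We call $(a,z,\ell)$ the coordinates of $x$ at $v$. For an edge $\gamma$ from $v$ to $w$, define a function $q_\gamma$ and a linear functional $p_\gamma$ by
\begin{align*}
q_\gamma(\xi)&=[\xi-v]+r[\xi-w]+2\la y_\gamma,\xi-w\ra,\\
p_\gamma(x)&=x(w)+r\,x(v)+2\la\eta_\gamma,z\ra,
\end{align*}
where $z$ is the coordinate of $x$ at $v$. If $\gamma'$ goes from $v'$ to $w'$, then $G(\gamma',\gamma):=p_{\gamma'}(q_\gamma)$ is given by
\begin{align}\label{G}
G(\gamma',\gamma)={}&r^2[v'-w]+r[w'-w]+r[v'-v]+[w'-v]+2\la\eta_{\gamma'},y_\gamma\ra\nonumber\\
&+2\la y_\gamma,\,w'-w+r(v'-w)\ra+2\la\eta_{\gamma'},\,v'-v+r(v'-w)\ra .
\end{align}
We say that $\gamma'$ {\it follows} $\gamma$ if $v'=w$. From (\ref{G}) and Lemma \ref{loops} we obtain, for large $r$,
\begin{equation}\label{sizes}
\begin{array}{ll}
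G(\gamma,\gamma)=r^2+1&\mbox{for every edge},\\
G(\gamma',\gamma)=2r+O(1)\quad&\mbox{if $\gamma'$ follows $\gamma$},\\
G(\gamma',\gamma)=r^2+O(r)&\mbox{if $\gamma'$ follows an edge which follows $\gamma$},\\
c\,r^2\le G(\gamma',\gamma)\le Cr^2&\mbox{if $\gamma'$ does not follow $\gamma$},
\end{array}
\end{equation}
with $c>0$. The first line uses that a marked edge has only one nonzero mark, and that this mark is orthogonal to the edge.

Suppose that $F=p_\gamma(x)+\epsilon$ and $x'=Fq_\gamma-x$. Let $(a,z,\ell)$ be the coordinates of $x$ at $v$, let $(a',z',\ell')$ be those of $x'$ at $w$, and put $d=w-v$. Evaluating $x'$ and its gradient at $w$ gives
\begin{equation}\label{step}
\begin{array}{ll}
\ell'=r\ell+2\la\eta_\gamma,z\ra+\epsilon,\qquad& F=a+2\la z,d\ra+\ell+\ell',\\[3pt]
z'=T_dz+(\ell+\ell')d+Fy_\gamma,\qquad& a'=(1+r)F-a .
\end{array}
\end{equation}
Thus, as long as $\ell=0$, the vector $z$ is simply transported along unmarked edges. One marked edge adds a multiple of $y_*$ to $z$, and the other adds $2\la\eta_*,z\ra$ to $\ell$.

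\begin{lemma}\label{yes}
If $D$ has a root and $r>3$, there is a path $\gamma_0,\dots,\gamma_m$ in $\Gamma$ for which the recursion
\[
F_0=1,\qquad F_i=\sum_{j<i}(-1)^{i-1-j}G(\gamma_i,\gamma_j)F_j
\]
gives $F_m<0$.
\end{lemma}

\pf
The recursion is equivalent to $x_0=q_{\gamma_0}$, $F_i=p_{\gamma_i}(x_{i-1})$, $x_i=F_iq_{\gamma_i}-x_{i-1}$. So (\ref{step}) applies with $\epsilon=0$. Let ${\cal R}$ be the closure of the set of positive multiples of the states $x_i$ reached by paths ending at $0$. Going around any loop is a linear map which preserves ${\cal R}$.

Start from a state with $\ell_0\ne0$ and repeat the idle loop. There the maps $T_d$ preserve $\|\cdot\|$, so $\ell_i=r^i\ell_0$ and $\|z_i\|\le\|z_0\|+2r^i|\ell_0|$. Also
\[
a_i-ra_{i-1}=(1+r)\big(2\la z_{i-1},d_i\ra+(1+r)r^{i-1}\ell_0\big).
\]
Since $r>3$, the ratio $a_i/r^i$ tends to infinity with the sign of $\ell_0$. Hence if ${\cal R}$ contains a state with $\ell\ne0$, it contains $({\rm sign}\,\ell,0,0)$.

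We have $\ell=1$ for $q_{\gamma_0}$, so $(1,0,0)\in{\cal R}$. One turn of the marked loop takes this to a state with $\ell=0$ and with $z$ a positive multiple of $y_*$. Next go $m_\beta$ times around loop $\beta$, where $(m_1,\dots,m_\nu)$ is a root, and then around the marked loop again. By (\ref{dioph}) and (\ref{step}) the result has $\ell<0$. Hence $(-1,0,0)\in{\cal R}$. The functional $p_\gamma$ of the first idle edge equals $-1$ on this state, so it is negative on a state reached by a finite path. \hfill$\Box$

\subsection{Construction of $H$}

Let $e^{i\varphi}=(3+4i)/5$. This is not a root of unity, so $\varphi/\pi$ is irrational. Number the edges, and give the $j$th edge $\gamma$ the angle $\tau_\gamma=5^j\varphi$. Distinct combinations of these angles with integer coefficients in $[-2,2]$ are distinct modulo $2\pi$, and they have rational sines and cosines.

Call $\tau_{\gamma'}-\tau_\gamma$ a {\it critical angle} if $\gamma'$ follows $\gamma$, and denote it by $(\gamma,\gamma')$. An ordered pair of critical angles $\alpha,\alpha'$ is
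\begin{itemize}
\item {\it forward} if $\alpha=(\gamma,\gamma')$ and $\alpha'=(\gamma',\gamma'')$ for some edges $\gamma,\gamma',\gamma''$;
\item {\it backward} if the pair $\alpha',\alpha$ is forward;
\item {\it broken} otherwise.
\end{itemize}
Since $\Gamma$ has no cycles of length one or two, a pair cannot be both forward and backward. We prescribe values $G[\theta]$ on three finite sets of angles. The integer $K\ge1$ will be fixed in Lemma \ref{arrays}.
\begin{itemize}
\item[$\Delta_1$:] the angles $\theta=\tau_{\gamma'}-\tau_\gamma$ for all $\gamma,\gamma'$, with $G[\theta]=G(\gamma',\gamma)$;
\item[$\Delta_2$:] the sums of broken pairs, with $G[\theta]=r^2/4$;
\item[$\Delta_3$:] the sums $\alpha+\alpha'+\alpha''$ in which one of the pairs $\alpha,\alpha'$ and $\alpha',\alpha''$ is forward and the other is backward, with $G[\theta]=Kr^2$.
\end{itemize}

These prescriptions are consistent. In $\Delta_1$ only $\theta=0$ has more than one representation, and there the value is always $r^2+1$. After cancellation, each element of $\Delta_2\cup\Delta_3$ has two positive and two negative terms, counted with multiplicity, so it is not in $\Delta_1$. In $\Delta_2$, the initial vertices of the two positive edges agree, as a multiset, with the final vertices of the two negative edges. An element of $\Delta_3$ has one of the forms
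\[
\tau_{\gamma_2}+\tau_{\gamma_3}-\tau_{\gamma_1}-\tau_{\gamma_1'},\qquad
\tau_{\gamma_3}+\tau_{\gamma_3'}-\tau_{\gamma_1}-\tau_{\gamma_2},
\]
where $\gamma_2$ follows $\gamma_1$ and $\gamma_1'$, while $\gamma_3$ and $\gamma_3'$ follow $\gamma_2$. For these the two multisets differ.

Put $\Delta=\Delta_1\cup\Delta_2\cup\Delta_3$, and for $\theta\in\Delta$ define
\[
b_\theta(t)=\prod_{\theta'\in\Delta\setminus\{\theta\}}\left(\frac{\cos(t-\theta)-\cos(\theta'-\theta)}{1-\cos(\theta'-\theta)}\right)^2,\qquad
\omega(t)=\prod_{\theta'\in\Delta}\big(1-\cos(t-\theta')\big).
\]
The function $b_\theta\ge0$ equals $1$ at $\theta$ and $0$ on the rest of $\Delta$, and its derivative vanishes on $\Delta$. We set
\begin{equation}\label{H}
H_0(t)=\sum_{\theta\in\Delta}G[\theta]\,b_\theta(t)+3Mr^2\omega(t),\qquad
H_1(t)=-2Mr^2e^{-t}\omega(t).
\end{equation}
The coefficients are rational, and the degrees depend only on $\Gamma$. Since $\varphi/\pi$ is irrational, $\sigma\notin\Delta$ and so $\omega(\sigma)>0$. Also $3-4e^{-\sigma}<0$ and $G[\theta]=O(r^2)$. We can therefore fix an integer $M\ge1$, independent of $r$, for which $H_0(\sigma)+2H_1(\sigma)<0$. As $H(\sigma)>0$, this gives property (a) of Theorem \ref{kernel}. Property (c) follows from Lemma \ref{yes}, on choosing increasing times with $t_j\equiv\tau_{\gamma_j}\pmod{2\pi}$.

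For property (b) we need three estimates, valid for $t\ge0$ and large $r$:
\begin{align}
&|H(t)|\le C_*r^2;\label{H1}\\
&|H(t)-G[\theta]|\le Cr^2s^2&&\mbox{if $t\equiv\theta+s$ with $\theta\in\Delta$;}\label{H2}\\
&H(t)\ge G[\alpha]+c\,r^2s^2&&\mbox{if a nearest critical angle $\alpha$ is at distance $s$ from $t$.}\label{H3}
\end{align}
Here $c>0$, and distances are taken modulo $2\pi$. The first two are immediate from (\ref{H}). For the third, let $g$ be the sum of $\omega$ and all $b_\theta$ with $\theta$ not critical. Then $g$ vanishes only at the critical angles, and $g''>0$ there, so $g(t)\ge c_1s^2$. By (\ref{sizes}),
\[
H(t)\ge G[\alpha]\,b_\alpha(t)+c_2r^2g(t)\ge G[\alpha]-O(r)s^2+c_1c_2r^2s^2,
\]
which proves (\ref{H3}).

\subsection{Completion of the proof}

Call an array $(G_{ij})_{0\le j<i\le m}$ {\it admissible} if $|G_{ij}|\le C_*r^2$ and there are critical angles $\alpha_1,\dots,\alpha_m$ such that
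\[
G_{ij}=G[\alpha_{j+1}+\dots+\alpha_i]\quad\mbox{whenever this sum lies in $\Delta$.}
\]

\begin{lemma}\label{arrays}
One can compute $K$ from $D$ so that the following holds for every $C_*$ and all sufficiently large $r$. If $D$ has no root, then for every admissible array the recursion
\[
F_0=1,\qquad F_i=\sum_{j<i}(-1)^{i-1-j}G_{ij}F_j
\]
satisfies $F_i\ge(r/2)F_{i-1}$ for all $i\ge1$.
\end{lemma}

The proof is in Appendix B. Assume that $D$ has no root, and let $F_i$ be given by (\ref{rec}) for arbitrary times. We show by induction on $m$ that $F_m\ge(r/4)F_{m-1}$, which implies property (b).

Write $t_i-t_{i-1}\equiv\alpha_i+s_i$, with $\alpha_i$ critical and $|s_i|$ minimal. Use these angles to define an admissible array, putting $G_{ij}=H(t_i-t_j)$ where no value is prescribed. Let $B(l,i)$ be the solution of the recursion for this array started at index $l$, so that $B(l,l)=1$ and $B(l,i)=0$ for $i<l$. Explicitly,
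\[
B(l,i)=\sum_{l=j_0<\dots<j_k=i}(-1)^{i-l-k}\,G_{j_kj_{k-1}}\cdots G_{j_1j_0}.
\]
Admissibility is preserved by restricting to an interval of indices and by reversing their order, and reversal leaves this sum unchanged. So Lemma \ref{arrays} gives both
\begin{equation}\label{both}
B(l,i)\ge(r/2)B(l,i-1)\quad\mbox{and}\quad B(l,i)\ge(r/2)B(l+1,i).
\end{equation}
By linearity,
\[
F_i=B(0,i)+\sum_{l=1}^iB(l,i)\,\epsilon_l,\qquad
\epsilon_i=\sum_{j<i}(-1)^{i-1-j}\big(H(t_i-t_j)-G_{ij}\big)F_j .
\]
Put $\mu_l=r^2s_l^2F_{l-1}$, which is non-negative for $l\le m$. We apply (\ref{H3}) to the term $j=i-1$ of $\epsilon_i$, and (\ref{H2}) with the Cauchy--Schwarz inequality to the other terms. For $i\le m$ and large $r$ this gives
\[
\epsilon_i\ \ge\ c\,\mu_i-C\sum_{j\le i-2}(i-j)\sum_{l=j+1}^ir^2s_l^2F_j
\ \ge\ \frac c2\,\mu_i-C'\sum_{l<i}(i-l)\mu_l .
\]
The last step uses the induction hypothesis in the form $F_j\le(4/r)^{l-1-j}F_{l-1}$.

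Let $W_l=B(l,m)-(r/4)B(l,m-1)$. By (\ref{both}), $W_l$ lies between $B(l,m)/2$ and $B(l,m)$, so $W_l\ge(r/4)W_{l+1}$. Therefore
\[
F_m-\frac r4F_{m-1}=W_0+\sum_{i=1}^mW_i\epsilon_i
\ \ge\ \sum_{l=1}^m\mu_lW_l\Big(\frac c2-C'\sum_{j\ge1}j\,(4/r)^j\Big).
\]
The right side is non-negative once $r$ exceeds a threshold independent of $m$. We choose $K$, then $M$, then $r$, and Theorem \ref{kernel} is proved.

\appendix

\section{Proof of Proposition \ref{cones}}

The argument follows the ideas of \cite{ST}. The semigroup ${\cal S}$ is path connected and contains $I$. Since $A$ and $E$ generate $gl(n,\R)$, the interior ${\cal O}$ of ${\cal S}$ is non-empty by the accessibility theorem \cite{JS}. Clearly ${\cal SO}$ and ${\cal OS}$ are contained in ${\cal O}$. It suffices to show that $I\in{\cal O}$, because the matrices of positive determinant form a connected group.

Every positive determinant occurs in ${\cal S}$, so ${\cal O}$ contains a matrix of determinant one. After a small perturbation its eigenvalues are simple, with arguments that are rational multiples of $\pi$. A suitable power is then diagonal and positive in some real basis, which we fix.

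Let ${\cal L}$ be the set of traceless diagonal matrices $N$ with $e^{tN}\in{\cal O}$ for some $t>0$. Since ${\cal O}$ is an open semigroup, this inclusion then holds for all large $t$. So ${\cal L}$ is a non-empty open convex cone in the space of traceless diagonal matrices. We must show that $0\in{\cal L}$.

Take $N\in{\cal L}$ with distinct entries, and order the basis so that they decrease. Let ${\cal W}$ be the set of matrices $g$ such that $e^{sN}ge^{tN}\in{\cal O}$ for some $s,t$, and hence for all large $s,t$. It is open and contains ${\cal S}$.

The set ${\cal W}$ is invariant under left multiplication by lower triangular matrices with positive diagonal. To see this, fix $s_0$ with $e^{s_0N}\in{\cal O}$. If $L$ is lower unitriangular, then $e^{sN}Le^{-sN}\to I$, so $e^{(s_0+s)N}Le^{-sN}\in{\cal O}$ for large $s$. If $L$ is positive and diagonal, then $e^{ms_0N}L=(e^{s_0N}L^{1/m})^m\in{\cal O}$ for large $m$. In either case, multiplying on the right by $e^{sN}ge^{tN}$ shows that $Lg\in{\cal W}$. In the same way ${\cal W}$ is invariant under right multiplication by upper triangular matrices with positive diagonal.

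Fix $1\le k\le n-1$, and suppose that the leading $k\times k$ minor is non-negative on ${\cal S}$. Then the orbit of the exterior product of the first $k$ basis vectors generates a closed invariant convex cone lying in a half-space. Its span and its largest linear subspace are both invariant under $gl(n,\R)$, which acts irreducibly on $\wedge^k\R^n$. So the cone is proper, contrary to hypothesis. By connectedness the minor therefore vanishes at some $g\in{\cal S}$.

The matrices on which this minor vanishes are the image of a polynomial map from an affine space: write the leading block as a product of $k\times(k-1)$ and $(k-1)\times k$ matrices. No other leading minor vanishes identically on this image. So we may perturb $g$ within ${\cal W}$ until the $k$th is its only vanishing leading minor. Gaussian elimination gives $g=L\Pi U$, where $L$ and $U$ are lower and upper triangular with positive diagonals and $\Pi$ is a signed permutation matrix. Then $\Pi\in{\cal W}$, and the pattern of minors forces its permutation to be the transposition of $k$ and $k+1$. For large $t$ we get
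\[
e^{8tN'}=(e^{tN}\Pi e^{tN})^4\in{\cal O},
\]
where $N'$ is obtained from $N$ by averaging the entries $k$ and $k+1$. Thus $N'\in{\cal L}$. Since ${\cal L}$ is open, it also contains a matrix in which the order of just these two entries is reversed.

Repeating the argument, we find that every ordering of the entries occurs in ${\cal L}$. If $0\notin{\cal L}$, there is a traceless diagonal matrix $\Xi$ with ${\rm Tr}\,\Xi N>0$ for all $N\in{\cal L}$. But Chebyshev's sum inequality gives ${\rm Tr}\,\Xi N\le0$ when $N$ is ordered oppositely to $\Xi$. Hence $0\in{\cal L}$.

\section{Proof of Lemma \ref{arrays}}

In this appendix, constants may depend on $K$ and $C_*$ only when they carry the subscript $K$. We begin with three preparatory facts.

\medskip\noindent{\it The mirror graph.}
Let $\bar\Gamma$ be obtained by reversing every edge $\gamma$ to an edge $\bar\gamma$, with marks $y_{\bar\gamma}=-\eta_\gamma$ and $\eta_{\bar\gamma}=-y_\gamma$. Formula (\ref{G}) shows that
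\begin{equation}\label{mirror}
G(\bar\gamma,\bar\gamma')=G(\gamma',\gamma).
\end{equation}
Reversing a path replaces its transport by the adjoint. So (\ref{noroot}) also holds in $\bar\Gamma$, with $(y_*,\eta_*)$ replaced by $(-\eta_*,-y_*)$. The next two facts apply to both graphs.

\medskip\noindent{\it Cones at the vertices.}
For a vertex $w$, let ${\cal Z}_w\subset X$ be the convex cone generated by the transports of $y_*$ along all paths from $0$ to $w$. For an edge $\gamma$ from $v$ to $w$ with edge vector $d$, the definition and (\ref{noroot}) give
\begin{equation}\label{Z}
T_d{\cal Z}_v\subset{\cal Z}_w,\qquad y_\gamma\in{\cal Z}_w,\qquad \la\eta_\gamma,z\ra\ge0\ \mbox{ for }z\in{\cal Z}_v .
\end{equation}

\medskip\noindent{\it Size of the coordinates.}
Let $\gamma_l,\dots,\gamma_i$ be a path with $l<i$, with edge vectors $d_j$ and final vertices $w_j$. Suppose that $F_l,\dots,F_{i-1}$ are positive with successive ratios at least $r/2$, and let $F_i$ be any real number. Put
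\begin{equation}\label{xi}
x_i=\sum_{j=l}^i(-1)^{i-j}F_j\,q_{\gamma_j},\qquad L_i=F_i-rF_{i-1}.
\end{equation}
At $w_i$ the coordinates $(z,\ell)$ of $q_{\gamma_i}$ are $(d_i+y_{\gamma_i},1)$, those of $q_{\gamma_{i-1}}$ are $(rd_i,r)+O(1)$, and those of the earlier terms are $O(r)$. Hence there is a constant $C_0$ such that the coordinates of $x_i$ at $w_i$ satisfy
\begin{equation}\label{coord}
|\ell_i-L_i|\le C_0F_{i-1},\qquad \|z_i-L_id_i-F_iy_{\gamma_i}\|\le C_0F_{i-1}.
\end{equation}

\medskip
Now fix an admissible array. We prove by induction that
\begin{equation}\label{goal}
\rho_i:=\frac{F_i}{rF_{i-1}}\ \ge\ 1-\frac{C_0}{r},
\end{equation}
which implies the lemma for $r\ge2C_0$. Call an index $i\ge2$ forward, backward or broken according to the type of the pair $\alpha_{i-1},\alpha_i$. Call $i\ge1$ {\it fresh} unless $i-1$ and $i$ are both forward or both backward. In particular $1$ and $2$ are fresh. Assume that (\ref{goal}) holds for all indices less than $i$.

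\medskip\noindent{\it Fresh indices.}
In this case we prove the stronger bound
\begin{equation}\label{fresh}
\rho_i\ge1+\frac{K}{3r}.
\end{equation}
The recursion and the induction hypothesis give
\begin{equation}\label{three}
\rho_i=\frac{G_{i,i-1}}{r}-\frac{G_{i,i-2}}{r^2\rho_{i-1}}+\frac{G_{i,i-3}}{r^3\rho_{i-1}\rho_{i-2}}+O_K(r^{-2}),
\end{equation}
where terms with a negative index are omitted. By (\ref{sizes}) the first term is $2+O(1/r)$. The entry $G_{i,i-2}$ is $r^2/4$ if $i$ is broken, and $r^2+O(r)$ otherwise. So for large $r$ we have $\rho_i\ge3/2$ if $i=1$ or $i$ is broken. For $i\ge2$ we always have
\begin{equation}\label{two}
\rho_i\ge2-\frac1{\rho_{i-1}}-O_K(1/r).
\end{equation}
The same estimates hold at earlier indices. In particular (\ref{fresh}) holds whenever $\rho_{i-1}\ge5/4$, and this covers the cases where $i-1$ is $1$ or is broken.

In the remaining case, one of $i-1,i$ is forward, the other is backward, and $\rho_{i-1}<5/4$. Then $\rho_{i-2}<2$, by (\ref{two}) at index $i-1$. Also $\alpha_{i-2}+\alpha_{i-1}+\alpha_i\in\Delta_3$, so $G_{i,i-3}=Kr^2$. Since $1/\rho_{i-1}\le1+2C_0/r$, equation (\ref{three}) gives
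\[
\rho_i\ge1+\frac{2K}{5r}-\frac{C}{r}-O_K(r^{-2}),
\]
where $C$ does not depend on $K$. We now fix an integer $K\ge15(C+C_0+1)$. Then (\ref{fresh}) holds for large $r$.

\medskip\noindent{\it The other indices.}
Suppose that $i$ is not fresh, and let $m<i$ be the last fresh index. Then $m,\dots,i$ are all forward or all backward. In either case there is a path $\gamma_{m-2},\dots,\gamma_i$ with
\[
G_{jl}=p_{\gamma_j}(q_{\gamma_l})\qquad(m-2\le l<j\le i),
\]
because the sums $\alpha_{l+1}+\dots+\alpha_j$ telescope to elements of $\Delta_1$. The path lies in $\Gamma$ in the forward case, and by (\ref{mirror}) it lies in $\bar\Gamma$ in the backward case.

Define $x_j$ by (\ref{xi}), with the sum starting at $m-2$. For $m<j\le i$ we have $x_j=F_jq_{\gamma_j}-x_{j-1}$ and $F_j=p_{\gamma_j}(x_{j-1})+\epsilon_j$, where
\begin{equation}\label{eps}
|\epsilon_j|\le C_*r^2\sum_{l\le m-3}F_l\le C_KF_{m-1}.
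\end{equation}
So the formulas (\ref{step}) apply. By (\ref{fresh}) we have $L_m\ge(K/3)F_{m-1}$. Together with (\ref{Z}) and (\ref{coord}), this gives
\[
\ell_m\ge F_{m-1},\qquad {\rm dist}(z_m,{\cal Z}_{w_m})\le C_1\ell_m,
\]
where we take the constant $C_1$ to be at least twice the largest norm of an edge vector. We claim that for $m<j\le i$,
\begin{equation}\label{run}
\ell_j\ge(r/2)\,\ell_{j-1},\qquad {\rm dist}(z_j,{\cal Z}_{w_j})\le C_1\ell_j .
\end{equation}

Suppose that this is known before $j$. Then $\ell_{j-1}\ge F_{m-1}$, so (\ref{step}), (\ref{Z}) and (\ref{eps}) give
\[
\ell_j\ge\big(r-2C_1\|\eta_{\gamma_j}\|-C_K\big)\ell_{j-1}\ge(r/2)\,\ell_{j-1}>0 .
\]
By (\ref{coord}) it follows that $L_j\ge-C_0F_{j-1}$, which is (\ref{goal}) at index $j$. In particular $F_j>0$, so $F_jy_{\gamma_j}\in{\cal Z}_{w_j}$. The formula for $z'$ in (\ref{step}) now gives
\[
{\rm dist}(z_j,{\cal Z}_{w_j})\le\|T_{d_j}\|\,C_1\ell_{j-1}+\|d_j\|(\ell_{j-1}+\ell_j)
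\le\big(C_1/2+O(1/r)\big)\ell_j .
\]
This proves (\ref{run}) for large $r$. Taking $j=i$, we have also proved (\ref{goal}) at index $i$, and the induction is complete.

\end{document}
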